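\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,stmaryrd,enumerate}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\EL}{\mathcal{EL}}
\newcommand{\ELU}{\mathcal{ELU}}
\newcommand{\ELO}{\mathcal{ELO}}
\newcommand{\ELpp}{\mathcal{EL}^{++}}
\newcommand{\FLz}{\mathcal{FL}_0}
\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\ALCQ}{\mathcal{ALCQ}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\pO}{\mathsf{O}}
\newcommand{\pN}{\mathsf{N}}
\newcommand{\pS}{\mathsf{S}}
\newcommand{\pQ}{\mathsf{Q}}
\newcommand{\sq}{\sqsubseteq^?}
\newcommand{\dia}[1]{\langle #1\rangle}
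\newcommand{\DLO}{\mathit{DLO}}

\begin{document}

\title[Undecidable extensions of unification in $\EL$]{Unification in the
Description Logic $\EL$ with Disjunction, Nominals, or Non-Ground TBoxes is
Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Unification in the Description Logic $\EL$ is NP-complete, even in the presence
of acyclic TBoxes. We show that three basic extensions of this problem are
undecidable. The first one adds disjunction. Here, one role name and one concept
constant suffice, and a single reduction covers all logics between $\ELU$ and
$\ALCQ$. Thus, the undecidability recently established for $\ALC$ already occurs
without negation and value restrictions. The second extension adds nominals. Two
nominals suffice, no TBox is needed, and the result carries over to $\ELpp$, on
which the OWL\,2\,EL profile is based. The third extension replaces acyclic
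TBoxes by general ones, where, as in the acyclic case, the TBox may contain
variables and the unifier is applied to it.
\end{abstract}

\maketitle

\section{Introduction}

Description logics (DLs) \cite{DLHB} describe the notions of an application
domain by \emph{concept terms}, which are composed of concept names and role
names. When several people contribute to an ontology, the same notion may end up
being described twice, at different levels of detail. For example, one author
may write
\[
\mathsf{Patient}\sqcap\exists\,\mathsf{finding}.\mathsf{Limb\_injury},
\]
while another one prefers
\[
\mathsf{Patient}\sqcap(\exists\,\mathsf{finding}.\mathsf{Arm\_injury}\sqcup
\exists\,\mathsf{finding}.\mathsf{Leg\_injury}).
\]
An equivalence test does not reveal this redundancy. The terms become
equivalent, however, once $\mathsf{Limb\_injury}$ is treated as a variable and
replaced by $\mathsf{Arm\_injury}\sqcup\mathsf{Leg\_injury}$. \emph{Unification}
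is the problem of deciding whether such a substitution exists.

Baader and Narendran \cite{BaNa01} introduced this problem and proved it
ExpTime-complete for $\FLz$, the DL with top concept, conjunction, and value
restrictions. Baader and Morawska \cite{BaMo10} proved it NP-complete for $\EL$,
which has existential restrictions instead, and showed that acyclic TBoxes do
not increase the complexity. They pointed out that unification in sub-Boolean
modal logics was unexplored, and they proposed to study the other members of the
$\EL$-family \cite{BaBL05} as well as more expressive TBoxes. Several positive
results followed. Without the top concept, unification in $\EL$ is
PSpace-complete \cite{BBBM11}. Modulo general TBoxes that are ground (i.e., free
of variables) and satisfy a restriction on cycles, it remains in NP
\cite{BaBM12}. Role hierarchies and transitive roles can be handled under
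similar conditions (see \cite{BaFe24}).

Negative results are known for logics with all Boolean operators. Wolter and
Zakharyaschev \cite{WoZa08} proved undecidability for the modal logic
$\mathsf{K}$ with the universal modality, and for the DL $\ALC$ with nominals.
For $\mathsf{K}$ itself, which is $\ALC$ with one role, the long-standing
question of decidability was answered in the negative by Pawlowski \cite{Pawl26}
in December 2026. These proofs depend on negation and value restrictions, both
in the unification problems and in their unifiers.

In this paper, we show that undecidability begins much closer to $\EL$. Our main
result is that unification is undecidable in $\ELU$, the extension of $\EL$ by
\emph{disjunction}. This holds for one role name and one concept constant, and
also for two role names and no constants. For all smaller signatures the problem
is decidable. Up to duality, the constructors $\sqcap$, $\sqcup$, $\exists$ are
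just those of $\EL$ and $\FLz$ taken together, so that the two classical
decidability results cannot be combined. Our reduction produces problems that
either have a unifier in $\ELU$ or have none even in $\ALCQ$. It therefore
settles all logics in between at once, among them positive modal logic
\cite{Dunn95} with constants. In particular, it gives a new proof for $\ALC$.
(It does not yield the sharper statement of \cite{Pawl26} for one role, one
variable, and no constants.) The idea is to let a tree store natural numbers,
namely the depths at which given concept terms become true in it. As a unifier
has finite role depth, only finitely many tuples of numbers occur, and
disjunction allows us to express enough about these tuples to run a counter
machine.

We then turn to the two directions proposed in \cite{BaMo10}. Regarding the
$\EL$-family, we show that unification becomes undecidable when \emph{nominals}
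are added to $\EL$. Two nominals suffice, and no TBox is used. Consequently,
unification is undecidable in $\ELpp$ \cite{BaBL05}, the logic underlying
OWL\,2\,EL, although subsumption in this logic is polynomial. This removes the
Boolean operators other than conjunction from the result on nominals in
\cite{WoZa08}.

Regarding TBoxes, recall that the acyclic TBoxes of \cite{BaMo10} may contain
variables, and that the unifier is applied to them. The later work mentioned
above assumes ground TBoxes. We show that, with the original definition,
unification in $\EL$ modulo \emph{general TBoxes} is undecidable. The closest
problem in unification theory is rigid $E$-unification, which is NP-complete
\cite{GNPS90}, but has undecidable simultaneous and non-symmetric variants
\cite{DeVo96,GaJV00}. Our theorem needs variables in the TBox, and we make no
claim about the ground case.

Section~\ref{sec:def} fixes the logics and the unification problems.
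Sections~\ref{sec:disj}, \ref{sec:nom}, and~\ref{sec:tbox} deal with disjunction,
nominals, and general TBoxes, and can be read independently of each other. In
Section~\ref{sec:dlo}, we restate the result on disjunction for the equational
theory of distributive lattices with an operator.

\section{Unification in extensions of $\EL$}\label{sec:def}

\subsection{The Description Logics}

An \emph{interpretation} $\I$ has a non-empty domain $\mathcal D$. It assigns a
subset $A^\I$ of $\mathcal D$ to each concept name $A$, a binary relation $r^\I$
to each role name $r$, and an element $o^\I$ to each individual name $o$.
Table~\ref{tab} extends it to concept terms.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Name & Syntax & Semantics\\
\hline\hline
top, bottom & $\top$, $\bot$ & $\mathcal D$, $\emptyset$\\
conjunction & $C\sqcap D$ & $C^\I\cap D^\I$\\
disjunction & $C\sqcup D$ & $C^\I\cup D^\I$\\
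negation & $\neg C$ & $\mathcal D\setminus C^\I$\\
existential restriction & $\exists r.C$ &
  $\{a\mid a\text{ has an $r$-successor in }C^\I\}$\\
value restriction & $\forall r.C$ &
  $\{a\mid \text{all $r$-successors of $a$ are in }C^\I\}$\\
number restriction & ${\geq}n\,r.C$ &
  $\{a\mid a\text{ has at least $n$ $r$-successors in }C^\I\}$\\
nominal & $\{o\}$ & $\{o^\I\}$\\
\hline
\end{tabular}
\medskip
\caption{Concept constructors}\label{tab}
\end{table}

The DL $\EL$ has the constructors $\top$, $\sqcap$, and $\exists r$. Adding
disjunction gives $\ELU$, and adding nominals gives $\ELO$. The DL $\ALCQ$ has
all constructors of the table except nominals, and $\ALC$ is $\ALCQ$ without
number restrictions. The concept terms of $\ELpp$ extend those of $\ELO$ by
$\bot$ and by concrete domain restrictions. All we need to know about the latter
is that they are false at elements whose concrete features are undefined. We
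write $C\sqsubseteq D$ if $C^\I\subseteq D^\I$ for all $\I$, and $C\equiv D$ if
this holds in both directions. The empty conjunction is $\top$. For a word
$w=r_1\cdots r_n$ of role names, $\exists w.C$ stands for
$\exists r_1.\cdots\exists r_n.C$. The \emph{role depth} of a term is the
maximal nesting of restrictions in it.

An $\ELpp$-concept term $C$ can be viewed as a finite \emph{tree}. For each
top-level conjunct $\exists r.D$, the root has an $r$-edge to the tree of $D$.
The other top-level conjuncts, except $\top$, are the labels of the root. We
have $a\in C^\I$ iff the tree can be mapped into $\I$ such that the root goes to
$a$, edges are preserved, and the image of each node satisfies its labels.
Conversely, let $C$ be an $\ELO$-concept term in which no node carries two
different nominals. Its tree becomes an interpretation $\I(C)$ if we identify
all nodes labeled with the same nominal, add an isolated element for each unused
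individual name, and leave all concrete features undefined. The root of $\I(C)$
is an instance of $C$, and hence of every $D$ with $C\sqsubseteq D$.

\subsection{Unification of concept terms}

The concept names are divided into \emph{variables} and \emph{constants}. Terms
without variables are \emph{ground}. For a DL $\mathcal L$, an
\emph{$\mathcal L$-substitution} maps the variables to $\mathcal L$-concept
terms, and it is applied to a term by replacing all variables simultaneously.

\begin{defi}
An \emph{$\mathcal L$-unification problem} $\Gamma$ is a finite set of equations
$C\equiv^? D$ between $\mathcal L$-concept terms. An
\emph{$\mathcal L$-unifier} of $\Gamma$ is an $\mathcal L$-substitution $\sigma$
with $\sigma(C)\equiv\sigma(D)$ for all these equations. By
\emph{$\mathcal L$-unification} we mean the problem of deciding whether a given
$\Gamma$ has an $\mathcal L$-unifier.
\end{defi}

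We use $C\sq D$ as an abbreviation for $C\sqcap D\equiv^? C$. It is solved by
$\sigma$ iff $\sigma(C)\sqsubseteq\sigma(D)$. Note that undecidability is not
automatically inherited by larger logics, since they admit more substitutions.

\subsection{Unification modulo general TBoxes}

A \emph{general TBox} $\T$ is a finite set of inclusions $C\sqsubseteq D$
between $\EL$-concept terms. Its \emph{models} are the interpretations with
$C^\I\subseteq D^\I$ for all these inclusions. The relations $\sqsubseteq_\T$
and $\equiv_\T$ are defined like $\sqsubseteq$ and $\equiv$, but with $\I$
ranging over the models of $\T$. The next definition follows the one for acyclic
TBoxes in \cite[Section~2.3]{BaMo10}. (The ban on defined concepts in
substitutions imposed there has no counterpart for general TBoxes.)

\begin{defi}
Let $\T$ be a general TBox, which may contain variables. An $\EL$-substitution
$\sigma$ is a \emph{unifier modulo $\T$} of the $\EL$-unification problem
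$\Gamma$ if $\sigma(C)\equiv_{\sigma(\T)}\sigma(D)$ for all equations
$C\equiv^? D$ in $\Gamma$. Here, $\sigma(\T)$ is obtained by applying $\sigma$
to both sides of all inclusions in $\T$.
\end{defi}

\section{Unification in $\EL$ with disjunction}\label{sec:disj}

\begin{thm}\label{thm:elu}
From a two-counter machine $\M$, one can compute an $\ELU$-unification problem
$\Gamma$ such that
\begin{enumerate}[(1)]
\item if $\M$ halts, then $\Gamma$ has a ground $\ELU$-unifier;
\item if $\M$ does not halt, then $\Gamma$ has no $\ALCQ$-unifier.
\end{enumerate}
The problem $\Gamma$ and the unifier in (1) can be chosen to use either
\begin{enumerate}[(a)]
\item two role names and no concept constants, or
\item one role name and one concept constant, and not $\top$.
\end{enumerate}
In particular, unification is undecidable in every DL between $\ELU$ and
$\ALCQ$.
\end{thm}

The proof passes through an intermediate problem on finite sets of tuples of
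numbers, which we introduce first.

\subsection{Growth systems}

Tuples over $\Nat=\{0,1,\ldots\}$ are compared componentwise, and $\bar v+1$ is
the result of adding $1$ to every component of $\bar v$.

\begin{defi}
A \emph{growth system} $\G$ consists of finitely many predicate symbols of
positive arity and finitely many \emph{rules}
\[
P_1(\bar x_1)\wedge\ldots\wedge P_k(\bar x_k)\ \rightarrow\
H_1(\bar y_1)\vee\ldots\vee H_\ell(\bar y_\ell)\qquad(k,\ell\geq 1).
\]
We require that no variable occurs twice in the \emph{body} (the left-hand
side), that all variables of the \emph{head} (the right-hand side) occur in the
body, and that the symbols $H_1,\ldots,H_\ell$ are distinct.

A \emph{model} of $\G$ interprets each $n$-ary symbol by a finite, non-empty,
downward closed subset of $\Nat^n$, such that the following holds for each rule.
If a valuation $\alpha$ satisfies $\alpha(\bar x_i)\in P_i$ for all $i$, then
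$\alpha(\bar y_j)+1\in H_j$ for some $j$. In this case, we say that the head
atom $H_j(\bar y_j)$ \emph{is met}.
\end{defi}

Because of the increment in the head, even the rule $P(x)\rightarrow P(x)$ has
no model. Models thus resemble the monotone interpretations used for proving
termination of rewriting, for which undecidability results are known
\cite{Zant95}. We do not use these results.

\subsection{From counter machines to growth systems}

A \emph{two-counter machine} $\M$ has finitely many states, among them an
initial and a halting state. Every other state $q$ has exactly one instruction,
which refers to a counter $i\in\{1,2\}$. An \emph{increment} increases this
counter and moves to a state $q'$. A \emph{test} moves to $q'$ if the counter is
zero, and otherwise decreases it and moves to $q''$. It is undecidable whether
$\M$ halts when started in its initial state $q_0$ with both counters zero
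\cite{Mins67}.

The system $\G_\M$ has a unary symbol $\pO$, binary symbols $\pN$ and $\pS$, and
a $5$-ary symbol $\pQ_q$ for each state $q$. The reader should think of $\pN$
and $\pS$ as the triangles $x+w\leq b$ and $x+w\leq b+c$, for large numbers $b$
and $c$. The counter value $n$ is represented, up to a small error, by the point
$(cn,b-cn)$ on the boundary of $\pN$. Moving horizontally to the boundary of
$\pS$ and then vertically back to that of $\pN$ increments the counter. The
arguments of $\pQ_q$ are two such points and a clock. With $\bar z=(z_1,z_2,z)$,
we write
\[
\pQ^1_q(x,w,\bar z):=\pQ_q(x,w,z_1,z_2,z)\quad\text{and}\quad
\pQ^2_q(x,w,\bar z):=\pQ_q(z_1,z_2,x,w,z).
\]
The system contains the rules
\begin{align}
\pO(o)\wedge\pS(y,v)&\rightarrow\pN(y,o),\label{r1}\\
\pO(o)\wedge\pN(x,w)&\rightarrow\pS(o,w),\label{r2}\\
\pO(o)\wedge\pN(x,w)&\rightarrow\pQ_{q_0}(o,w,o,w,o).\label{r3}
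\end{align}
For each state $q$ that increments counter $i$, it contains
\begin{equation}\label{r4}
\pQ^i_q(x,w,\bar z)\wedge\pS(x',v)\wedge\pN(y,w')\rightarrow
\pQ^i_{q'}(x',w',\bar z)\vee\pN(x,v)\vee\pS(y,w)\vee\pO(z),
\end{equation}
and for each state $q$ that tests counter $i$, it contains
\begin{align}
\pQ^i_q(x,w,\bar z)\wedge\pO(o)&\rightarrow
\pQ^i_{q'}(x,w,\bar z)\vee\pN(o,w)\vee\pO(z),\label{r5}\\
\pQ^i_q(x,w,\bar z)\wedge\pS(y,w')\wedge\pN(x',v)&\rightarrow
\pQ^i_{q''}(x',w',\bar z)\vee\pN(y,w)\vee\pS(x,v)\vee\pO(z).\label{r6}
\end{align}
In the next two lemmas, $(q_t,n_{1,t},n_{2,t})$ is the configuration of $\M$
after $t$ steps.

\begin{lem}\label{lem:g1}
If $\G_\M$ has a model, then $\M$ halts.
\end{lem}

\begin{proof}
A model need not consist of triangles, but we can still walk along its
boundaries. Define
\[
x_0:=0,\qquad w_n:=\max\{w\mid(x_n,w)\in\pN\},\qquad
x_{n+1}:=\max\{x\mid(x,w_n)\in\pS\}.
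\]
These sets are finite, and they are non-empty. Indeed, every relation contains
the zero tuple, so $(x_0,0)\in\pN$. By \eqref{r2} with $o=0$ and downward
closure, $(x_n,w_n)\in\pN$ implies $(0,w_n)\in\pS$. Likewise, by \eqref{r1},
$(x_{n+1},w_n)\in\pS$ implies $(x_{n+1},0)\in\pN$. Maximality and downward
closure give
\begin{equation}\label{eq:out}
(x_n,w_n)+1\notin\pN\quad\text{and}\quad(x_{n+1},w_n)+1\notin\pS
\qquad\text{for all }n.
\end{equation}
Let $o^*:=\max\pO$. We show by induction on $t$ that
\[
(x_{n_{1,t}},\,w_{n_{1,t}},\,x_{n_{2,t}},\,w_{n_{2,t}},\,o^*+t)\in\pQ_{q_t}.
\]
For $t=0$, apply \eqref{r3} with $o=o^*$ and $(x,w)=(x_0,w_0)$, and use downward
closure. For the induction step, we match the tuple for $t$ with the first body
atom of a rule for $q_t$, and choose the remaining values as follows.
\begin{itemize}
\item If a counter is incremented from $n$ to $n+1$, we use \eqref{r4} with
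$v=w_n$, $x'=y=x_{n+1}$, and $w'=w_{n+1}$.
\item If a counter is found to be zero, we use \eqref{r5} with $o=0=x_0$.
\item If a counter is decremented from $n+1$ to $n$, we use \eqref{r6} with
$y=x_{n+1}$, $w'=v=w_n$, and $x'=x_n$.
\end{itemize}
In each case the body is true. The head atoms with $\pN$ and $\pS$ are not met,
by \eqref{eq:out}, and $\pO(z)$ is not met since $z\geq o^*$. Hence the first
head atom is met, and downward closure yields the claim for $t+1$. As the
relations $\pQ_q$ are finite, the computation of $\M$ is finite.
\end{proof}

\begin{lem}\label{lem:g2}
If $\M$ halts, then $\G_\M$ has a model.
\end{lem}

\begin{proof}
Assume that $\M$ halts after $T$ steps. Let $c:=2T+5$ and $b:=c(T+2)$. For
$t\leq T$, let $e_t:=2t+2$, so that $2\leq e_t\leq c-3$, and let
\[
\bar u_t:=(cn_{1,t}+e_t,\ b-cn_{1,t}+e_t,\ cn_{2,t}+e_t,\ b-cn_{2,t}+e_t,\ e_t).
\]
We define
\[
\pO:=\{0,1\},\quad\pN:=\{(x,w)\mid x+w\leq b\},\quad
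\pS:=\{(x,w)\mid x+w\leq b+c,\ x\leq b-3\},
\]
and let $\pQ_q$ consist of the zero tuple and all tuples below some $\bar u_t$
with $q_t=q$. Rules \eqref{r1}--\eqref{r3} hold because $o+1\leq 2$,
$y\leq b-3$, and $w\leq b$ in their bodies.

Consider a valuation satisfying the body of one of the other rules. If $z=0$,
then $\pO(z)$ is met. Otherwise, the tuple in the first body atom is below some
$\bar u_t$ with $q_t=q$, and $t<T$. With $n:=n_{i,t}\leq T$ and $e:=e_t$, we
thus have
\[
x\leq cn+e\quad\text{and}\quad w\leq b-cn+e.
\]
Assume that no head atom with $\pN$ or $\pS$ is met. We show that the state in
the first head atom is $q_{t+1}$, and that its tuple, increased by $1$, is below
$\bar u_{t+1}$. Since $e_{t+1}=e+2$, the latter is clear for the components
$\bar z$.

\emph{Rule \eqref{r4}.} As $\pN(x,v)$ is not met, $x+v\geq b-1$. Thus
$x'\leq b+c-v\leq x+c+1$, and $x'+1\leq c(n+1)+e+2$. As $\pS(y,w)$ is not met,
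$y+w\geq b+c-1$ or $y\geq b-3$. Using $w'\leq b-y$, we get $w'\leq w-c+1$ in the
first case and $w'\leq 3$ in the second. In both cases,
$w'+1\leq b-c(n+1)+e+2$.

\emph{Rule \eqref{r5}.} If $n\geq1$, then $(o+1)+(w+1)\leq 3+b-c+e\leq b$, so
that $\pN(o,w)$ would be met. Hence $n=0$. The machine moves to $q'$ without
changing the counters, and the claim follows.

\emph{Rule \eqref{r6}.} We have $x+1\leq cT+c-2\leq b-3$. As $\pS(x,v)$ is not
met, this implies $x+v\geq b+c-1$. Thus $0\leq x'\leq b-v\leq c(n-1)+e+1$. Since
$e+1<c$, we must have $n\geq1$, so the machine moves to $q''$. We also get
$x'+1\leq c(n-1)+e+2$. As $\pN(y,w)$ is not met, $y+w\geq b-1$. Thus
$w'\leq b+c-y\leq w+c+1$, and $w'+1\leq b-c(n-1)+e+2$.
\end{proof}

\subsection{From growth systems to unification problems}

Let $\G$ be a growth system. We assume that different rules have no variables in
common, and we number the occurrences of body atoms in all the rules by
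$1,\ldots,m$. For $0\leq j\leq m$, we define an operator $\dia j$, and we fix a
ground term $B$. There is one definition for each of the cases in
Theorem~\ref{thm:elu}:
\begin{enumerate}[(a)]
\item $\dia jC:=\exists s^jr.C$ and $B:=\top$;
\item $\dia jC:=\exists r^{m+1+j}.(A\sqcap C)$ and $B:=A$, where $A$ is a
concept constant.
\end{enumerate}
In every interpretation, $\dia j$ acts as an existential restriction over some
binary relation, whose pairs we call \emph{$j$-steps}.

For each $k$-ary symbol $P$, we introduce concept variables
$X_{P,1},\ldots,X_{P,k}$, and we write $X_P$ for their conjunction. Each
variable $x$ of $\G$ occurs in exactly one body atom, at exactly one position.
If this atom has number $j$ and symbol $P$, and the position is $p$, then we set
$[x]:=\dia jX_{P,p}$. The problem $\Gamma_\G$ contains, for all $P$ and $p$,
\begin{align}
\dia0B&\sq X_{P,p},\label{g1}\\
X_{P,p}&\sq\dia0B\sqcup\bigsqcup_{P(y_1,\ldots,y_k)}[y_p],\label{g2}
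\end{align}
where the disjunction ranges over all head atoms of $\G$ with symbol $P$ (and is
omitted if there are none). For each rule, with body atoms numbered
$j_1,\ldots,j_k$, body symbols $P_1,\ldots,P_k$, and head symbols
$H_1,\ldots,H_\ell$, it also contains
\begin{equation}\label{g3}
\dia{j_1}X_{P_1}\sqcap\ldots\sqcap\dia{j_k}X_{P_k}\sq
X_{H_1}\sqcup\ldots\sqcup X_{H_\ell}.
\end{equation}

\begin{exa}
The rule $P(x)\rightarrow P(x)$ yields $\dia0B\sq X$,
$X\sq\dia0B\sqcup\dia1X$, and $\dia1X\sq X$. A solution would have to behave
like the infinite disjunction of the terms $\dia1^n\dia0B$, which no term of
finite role depth does. This mirrors the fact that $P$ cannot be finite.
\end{exa}

\begin{lem}[Soundness]\label{lem:sound}
If $\Gamma_\G$ has an $\ALCQ$-unifier, then $\G$ has a model.
\end{lem}

\begin{proof}
A \emph{code tree} is a finite rooted tree whose edges are labeled with numbers
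from $\{0,\ldots,m\}$, such that edges leaving the same node have different
labels. For a code tree $\tau$, let $\tau|n$ be its restriction to the nodes of
depth at most $n$. We turn $\tau$ into an interpretation as follows.
\begin{enumerate}[(a)]
\item Attach to each node $u$ a new chain $u=u_0,u_1,\ldots,u_m$ of $s$-edges,
and replace a $j$-edge from $u$ to $u'$ by an $r$-edge from $u_j$ to $u'$.
\item Replace each $j$-edge by an $r$-path of length $m+1+j$ through new
elements, and interpret $A$ as the set of original nodes.
\end{enumerate}
All other names are empty. We write $\tau\models C$ if the root is an instance
of $C$. For all $\ALCQ$-concept terms $C$, we have:
\begin{enumerate}[(T1)]
\item $\tau\models B$;
\item $\tau\models\dia jC$ iff the root of $\tau$ has a $j$-edge to a subtree
$\tau'$ with $\tau'\models C$;
\item if $C$ has role depth at most $d$, then $\tau\models C$ iff
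$\tau|d\models C$.
\end{enumerate}
For (T2), note that the $j$-steps from original nodes are exactly the $j$-edges.
In case (b), this is so because a path through two edges has length at least
$2m+2$. Moreover, whether an element is an instance of $C$ depends only on the
elements reachable from it. It even depends only on those reachable in at most
$d$ steps, which gives (T3).

Let $\sigma$ be a unifier, and let $d$ bound the role depths of the terms
$\sigma(X_{P,p})$. If $\tau\models\sigma(X_{P,p})$, then we define
\[
\mu_{P,p}(\tau):=\min\{n\mid\tau|n\models\sigma(X_{P,p})\}.
\]
By (T3), this number exists and is at most $d$. We interpret a $k$-ary symbol
$P$ as
\[
\{\bar v\in\Nat^k\mid\text{there is a $\tau$ with $\tau\models\sigma(X_P)$ and
$v_p\leq\mu_{P,p}(\tau)$ for all $p$}\}.
\]
This set is finite and downward closed. It is non-empty, by \eqref{g1} applied
to the code tree with a single $0$-edge.

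Now let $\alpha$ satisfy the body of a rule. For each body atom of this rule,
with number $j$, choose a code tree $\tau_j$ witnessing that the atom is true.
Let $\tau$ consist of a new root with a $j$-edge to each of these trees. By (T2)
and \eqref{g3}, the rule has a head atom $H(\bar y)$ with
$\tau\models\sigma(X_H)$. We claim that $\tau$ witnesses
$\alpha(\bar y)+1\in H$.

Fix a position $p$, and let $n:=\mu_{H,p}(\tau)$. Then $\tau|n$ satisfies
$\sigma(X_{H,p})$, and hence the $\sigma$-instance of a disjunct in \eqref{g2}.
All edges leaving the root carry numbers of body atoms of our rule, and this
rule has only one head atom with symbol $H$. So the disjunct must be $[y_p]$,
say $[y_p]=\dia jX_{P,i}$. By (T2), we have $n\geq1$ and
$\tau_j|(n-1)\models\sigma(X_{P,i})$. Therefore
$n-1\geq\mu_{P,i}(\tau_j)\geq\alpha(y_p)$, as required.
\end{proof}

\begin{lem}[Completeness]\label{lem:compl}
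If $\G$ has a model, then $\Gamma_\G$ has a ground unifier that is built from
$B$ using $\sqcap$, $\sqcup$, and the operators $\dia j$.
\end{lem}

\begin{proof}
Fix a model. We define terms $C^n_{P,p}$ by induction on $n$. If
$[x]=\dia jX_{P,p}$, then $[x]^n$ stands for $\dia jC^n_{P,p}$. For a head atom
$h=P(y_1,\ldots,y_k)$, a tuple $\bar v\in\Nat^k$, and a position $p$, let
\[
E(h,\bar v,p):=[y_p]^{v_p}\sqcap\bigsqcap_{i\,:\,v_i<v_p}[y_i]^{v_i},
\]
where the second part is omitted if there is no such $i$. This term refers only
to superscripts up to $v_p$. We set $C^0_{P,p}:=\dia0B$, and obtain
$C^{n+1}_{P,p}$ from $C^n_{P,p}$ by adding the disjuncts $E(h,\bar v,p)$ for all
head atoms $h$ with symbol $P$ and all $\bar v$ with $\bar v+1\in P$ and
$v_p=n$. Thus,
\begin{equation}\label{eq:E}
\bar v+1\in P\quad\text{implies}\quad
E(h,\bar v,p)\sqsubseteq C^{v_p+1}_{P,p}.
\end{equation}
Since $P$ is finite, only finitely many disjuncts are ever added. Let
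$\sigma(X_{P,p})$ be the final term of this sequence. Then $\sigma$ solves
\eqref{g1}. It also solves \eqref{g2}, because
$E(h,\bar v,p)\sqsubseteq[y_p]^{v_p}\sqsubseteq\sigma([y_p])$.

To deal with \eqref{g3}, fix an interpretation. For an instance $a$ of
$\sigma(X_P)$, let $\lambda_P(a)$ be the tuple whose $p$th component $\lambda_p$
is the least $n$ such that $a$ is an instance of $C^n_{P,p}$. We claim that
\begin{equation}\label{eq:lambda}
\lambda_P(a)\in P.
\end{equation}
This is clear for the zero tuple. Otherwise, let $\lambda_p=n+1$ be a largest
component. Then $a$ is an instance of some $E(h,\bar v,p)$ with $v_p=n$ and
$\bar v+1\in P$. If $v_i<n$, then all conjuncts of $E(h,\bar v,i)$ occur in
$E(h,\bar v,p)$, so \eqref{eq:E} yields $\lambda_i\leq v_i+1$. If $v_i\geq n$,
then $\lambda_i\leq n+1\leq v_i+1$. Hence $\lambda_P(a)\leq\bar v+1$, which
proves \eqref{eq:lambda}.

Now let $a$ satisfy the $\sigma$-instance of the left-hand side of \eqref{g3}.
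For each body atom $P(\bar x)$ of the rule, with number $j$, choose a $j$-step
from $a$ to an instance $a_j$ of $\sigma(X_P)$, and set
$\alpha(\bar x):=\lambda_P(a_j)$. This defines a valuation, as no variable
occurs twice in the body. The element $a$ is an instance of $[x]^{\alpha(x)}$
for all variables $x$ of the rule. By \eqref{eq:lambda}, the body is true under
$\alpha$, and so some head atom $h=H(\bar y)$ is met. With
$\bar v:=\alpha(\bar y)$, the element $a$ is an instance of $E(h,\bar v,p)$ for
all $p$, and $\bar v+1\in H$. By \eqref{eq:E}, it is an instance of
$\sigma(X_H)$.
\end{proof}

Theorem~\ref{thm:elu} follows by applying Lemmas~\ref{lem:g1}--\ref{lem:g2} to
$\M$ and Lemmas~\ref{lem:sound}--\ref{lem:compl} to $\G_\M$. The signatures in
the theorem cannot be made smaller.

\begin{cor}
For problems over $k$ role names and $\ell$ concept constants, $\ELU$-unification
is decidable iff $k=0$ or $(k,\ell)=(1,0)$.
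\end{cor}

\begin{proof}
Only the decidable cases remain to be shown. Equivalences are preserved if a
concept name is uniformly replaced by $\top$. They are also preserved if all
prefixes $\exists s$ of a role $s$ are deleted, since this amounts to
interpreting $s$ as the identity. We may thus restrict attention to ground
unifiers over the given signature. For $k=0$, there are only finitely many of
them, up to equivalence. For $(k,\ell)=(1,0)$, every ground term is equivalent
to exactly one term $\exists r^n.\top$, and $\sqcap$, $\sqcup$, $\exists r$ act
on $n$ as maximum, minimum, and successor. Solvability is then a sentence of
Presburger arithmetic.
\end{proof}

Exchanging $\sqcap$ with $\sqcup$, $\exists$ with $\forall$, and $\top$ with
$\bot$ preserves equivalence of negation-free $\ALC$-concept terms. Case (b) of
Theorem~\ref{thm:elu} therefore also gives the following result.

\begin{cor}
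Unification in the extension of $\FLz$ by disjunction is undecidable.
\end{cor}

\section{Unification in $\EL$ with nominals}\label{sec:nom}

It is known from \cite{BaNa01,BBBM11} that unification problems can express
inclusions between finite sets of words, with letters being attached on the
left. Nominals allow us to attach letters on the right as well, since
$\exists w.\{o\}\sqcap\exists s.(\{o\}\sqcap\exists u.C)\sqsubseteq\exists wu.C$.
This makes the classical encoding of the Post correspondence problem by two
linear grammars \cite{BaPS61} available.

\begin{thm}\label{thm:elo}
Unification is undecidable in $\ELO$ and in $\ELpp$, already for $\ELO$-problems
with two nominals and one concept constant, and without a TBox.
\end{thm}

Let $(u_1,v_1),\ldots,(u_n,v_n)$ be pairs of non-empty words over an alphabet
$\Sigma$. It is undecidable whether there is a \emph{match}, i.e., a non-empty
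sequence $i_1,\ldots,i_k$ with $u_{i_1}\cdots u_{i_k}=v_{i_1}\cdots v_{i_k}$
\cite{Post46}. After replacing each letter $c$ by $c\#$, we may assume that all
the words end with the same letter $\#\in\Sigma$ and have length at least $2$.
For a word $w$ ending with $\#$, let $\widehat w$ be $w$ without its last
letter. As role names, we use the elements of the disjoint union
$\Lambda:=\Sigma\cup\{1,\ldots,n\}$, and one further role $s$.

Let $o,o'$ be individual names. For $\{p,p'\}=\{o,o'\}$, we define
\[
F_p:=\{p\}\sqcap\bigsqcap_{c\in\Lambda}\exists c.\{p\}\qquad\text{and}\qquad
G_p:=\{p'\}\sqcap\bigsqcap_{c\in\Lambda}(\exists c.\{p'\}\sqcap\exists c.\{p\}).
\]
A concept term is a \emph{$p$-term} if all edges of its tree are labeled with
roles from $\Lambda$, the only node label is $\{p\}$, and this label occurs only
at leaves different from the root. In this case, $W(C)$ is the set of words
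leading from the root of $C$ to a node labeled with $\{p\}$.

\begin{lem}\label{lem:shape}
If $C$ is an $\ELpp$-concept term with $F_p\sqsubseteq C$ and
$G_p\sqsubseteq C$, then $C$ is a $p$-term.
\end{lem}

\begin{proof}
The tree of $C$ maps into $\I(F_p)$. There, the only element reachable from the
root is $p$. It has only $\Lambda$-edges and satisfies no label but $\{p\}$. The
tree also maps into $\I(G_p)$, where $p$ is not the root and has no successors.
\end{proof}

Let $B$ be a concept constant. The problem $\Gamma$ contains the following
subsumptions, for $1\leq i\leq n$:
\begin{gather}
F_o\sq X,\qquad G_o\sq X,\qquad F_{o'}\sq X_i,\qquad G_{o'}\sq X_i,\label{n1}\\
\exists i.X\sqcap\exists s.(\{o\}\sqcap\exists\widehat u_i.\{o'\})\sq X_i,
\label{n2}\\
\bigsqcap_{j=1}^n(\exists ju_j.\{o\}\sqcap X_j)\sqcap
\exists s.(\{o'\}\sqcap\exists\#.\{o\})\sq X,\label{n3}\\
X\sqcap\exists s.(\{o\}\sqcap B)\sq Z.\label{n4}
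\end{gather}
It also contains a copy of \eqref{n1}--\eqref{n4} with $v_i,Y,Y_i$ in place of
$u_i,X,X_i$, but with the same variable $Z$. Finally, it contains
\begin{equation}\label{n5}
F_o\sqcap B\sq Z\qquad\text{and}\qquad
Z\sqcap\exists s.\{o\}\sq\exists s.(\{o\}\sqcap B).
\end{equation}

\begin{lem}[Soundness]
If $\Gamma$ has an $\ELpp$-unifier $\sigma$, then there is a match.
\end{lem}

\begin{proof}
By \eqref{n1} and Lemma~\ref{lem:shape}, $\sigma(X)$ is an $o$-term and each
$\sigma(X_i)$ is an $o'$-term. Let $L:=W(\sigma(X))$ and $L_i:=W(\sigma(X_i))$.
Let $C$ be the $\sigma$-instance of the left-hand side of \eqref{n2}. The words
over $\Lambda$ leading from the root of $\I(C)$ to $o'$ are exactly those in
$iL\widehat u_i$. As the root is an instance of $\sigma(X_i)$, we get
$L_i\subseteq iL\widehat u_i$. In the same way, \eqref{n3} yields
$L\subseteq\bigcup_j(\{ju_j\}\cup L_j\#)$. By induction on the length, every
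word in $L$ thus has the form
\[
i_k\cdots i_1\,u_{i_1}\cdots u_{i_k}\qquad(k\geq1).
\]
The analogous statement holds for $W(\sigma(Y))$ and the words $v_i$.

As in Lemma~\ref{lem:shape}, the first part of \eqref{n5} implies that
$\sigma(Z)$ uses only roles from $\Lambda$ and the labels $\{o\}$ and $B$. The
label $\{o\}$ must occur. Otherwise, $o$ would not be an instance of $B$ in
$\I(\sigma(Z)\sqcap\exists s.\{o\})$, contradicting the second part of
\eqref{n5}. Hence $\sigma(Z)\sqsubseteq\exists w.\{o\}$ for some
$w\in\Lambda^*$. By \eqref{n4}, the word $w$ leads from the root to $o$ in
$\I(\sigma(X)\sqcap\exists s.(\{o\}\sqcap B))$, which means that $w\in L$.
Symmetrically, $w\in W(\sigma(Y))$. Since the indices do not belong to $\Sigma$,
both decompositions of $w$ have the same index sequence, and this is a match.
\end{proof}

\begin{lem}[Completeness]
If there is a match, then $\Gamma$ has an $\ELO$-unifier.
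\end{lem}

\begin{proof}
Let $i_1,\ldots,i_k$ be a match, and let
$w_\ell:=i_\ell\cdots i_1u_{i_1}\cdots u_{i_\ell}$ for $1\leq\ell\leq k$. We
define
\[
\sigma(X):=\bigsqcap_{\ell\geq1}\exists w_\ell.\{o\},\qquad
\sigma(X_i):=\bigsqcap_{\ell\geq2,\ i_\ell=i}\exists\widehat w_\ell.\{o'\},\qquad
\sigma(Z):=\exists w_k.(\{o\}\sqcap B),
\]
and we define $\sigma(Y)$ and $\sigma(Y_i)$ analogously. Both $F_p$ and $G_p$
are subsumed by $\exists w.\{p\}$ for all $w\in\Lambda^+$, which gives
\eqref{n1}. The identities
$\widehat w_\ell=i_\ell w_{\ell-1}\widehat u_{i_\ell}$ give \eqref{n2}, and
$w_1=i_1u_{i_1}$ and $w_\ell=\widehat w_\ell\#$ give \eqref{n3}. The
subsumptions \eqref{n4} and \eqref{n5} are immediate. The copy of \eqref{n4}
holds since a match produces the same word $w_k$ for both lists.
\end{proof}

The two lemmas prove Theorem~\ref{thm:elo}. No interpretation used in the proof
identifies two individual names, so the theorem holds with and without the
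unique name assumption.

\section{Unification modulo general TBoxes}\label{sec:tbox}

\begin{thm}\label{thm:tbox}
Given an $\EL$-unification problem $\Gamma$ and a general $\EL$-TBox $\T$, which
may contain variables, it is undecidable whether $\Gamma$ has a unifier modulo
$\T$.
\end{thm}

Variables in the TBox allow us to make inclusions conditional: they take effect
only after certain subsumptions have been established without them. These
subsumptions fix the shape of the unifier. The conditional inclusions then
compare words up to their prefixes, and the resulting imprecision disappears for
words of maximal length. An argument of the latter kind was used by Mayr
\cite{Mayr03} for lossy counter machines.

\subsection{Queue systems}

A \emph{queue system} consists of a finite set $Q$ of states, a finite alphabet
$\Sigma$, and a set $\Delta\subseteq Q\times\Sigma\times\Sigma\times Q$ of
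transitions. Its configurations are the pairs in $Q\times\Sigma^+$. A transition
$(q,a,b,q')$ leads from $(q,aw)$ to $(q',wb)$, and thus preserves the length of
the word. An \emph{even cycle} is a non-empty sequence of steps that leads from
a configuration with a word of even length back to this configuration.

\begin{lem}\label{lem:queue}
It is undecidable whether a given queue system has an even cycle.
\end{lem}

\begin{proof}
A tile $t$ has four colors $\mathit{left}(t)$, $\mathit{right}(t)$,
$\mathit{bot}(t)$, $\mathit{top}(t)$. It is undecidable whether a given finite
set of tiles admits a tiling of $\mathbb Z^2$, with equal colors on adjacent
sides, that is periodic both horizontally and vertically \cite{GuKo72}. Given
such a set, we take as letters the pairs of a color and a mark $e\in\{0,1\}$,
and as states the pairs of colors. For each tile $t$, color $f$, and mark $e$,
the system may, in state $(f,\mathit{left}(t))$, read $(\mathit{bot}(t),e)$ and
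write $(\mathit{top}(t),e)$. If $e=0$, it moves to $(f,\mathit{right}(t))$. If
$e=1$, the step requires $\mathit{right}(t)=f$, and leads to an arbitrary state
of the form $(f',f')$.

A periodic tiling has an even horizontal period $n$. Reading it row by row, with
mark $1$ on the last of the $n$ columns, yields an even cycle.

Conversely, repeat a cycle with words of length $n$ to obtain a periodic
sequence of steps indexed by $\mathbb Z$, where step $i$ uses the tile $t_i$ and
the mark $e_i$. Then $\mathit{top}(t_i)=\mathit{bot}(t_{i+n})$ and
$e_i=e_{i+n}$. If all marks are $0$, then $(x,y)\mapsto t_{x+ny}$ is a periodic
tiling. Otherwise, let $i<j$ be consecutive indices with mark $1$. For every
$y$, the tiles $t_{i+1+ny},\ldots,t_{j+ny}$ form a row whose two ends have the
same color. Stacking these rows and repeating them horizontally gives a periodic
tiling.
\end{proof}

\subsection{The reduction}

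Let a queue system be given. We use its letters as role names, together with a
concept constant $A$ and variables $Y_b$ and $X_{q,b}$ for $q\in Q$,
$b\in\Sigma$. Let $L_1\sq R_1,\ldots,L_k\sq R_k$ be a list of the subsumptions
\begin{equation}\label{t1}
\bigsqcap_{c\in\Sigma}\exists cb.A\sqcap\bigsqcap_{c,c'\in\Sigma}\exists cc'.Y_b
\sq Y_b\qquad\text{and}\qquad Y_b\sq X_{q,b}.
\end{equation}
With new role names $u,v_1,\ldots,v_k$, we define
\begin{gather*}
C:=\bigsqcap_{i=1}^k\exists v_i.L_i,\qquad
D:=\bigsqcap_{i=1}^k\exists v_i.(L_i\sqcap R_i),\\
\T:=\{\top\sqsubseteq\exists u.C\}\cup
\{\exists a.A\sqcap\exists u.D\sqsubseteq A\mid a\in\Sigma\}.
\end{gather*}
The problem $\Gamma$ consists of $C\sq D$ and the subsumptions
\begin{align}
\bigsqcap_{(q,a,b',q')\in\Delta}\exists a.X_{q',b'}&\sq X_{q,b}
\qquad(q\in Q,\ b\in\Sigma),\label{t2}\\
\bigsqcap_{q\in Q,\ b\in\Sigma}X_{q,b}&\sq A,\label{t3}
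\end{align}
where the conjunction in \eqref{t2} ranges over the transitions leaving $q$.

\begin{lem}[Completeness]\label{lem:tcompl}
If there is an even cycle, then $\Gamma$ has a unifier modulo $\T$.
\end{lem}

\begin{proof}
Let $n$ be the length of the words on the cycle. Let $\sigma(Y_b)$ be the
conjunction of the terms $\exists w.A$ for all words $w$ of even length at most
$n$ that end with $b$. Let $\sigma(X_{q,b})$ be the conjunction of those among
them for which $(q,w)$ is on the cycle. Then $\sigma$ solves \eqref{t1} without
any TBox, and so $\sigma(C)\sqsubseteq\sigma(D)$. In a model of $\sigma(\T)$,
every element is therefore an instance of $\exists u.\sigma(D)$. Hence
$\exists a.A\sqsubseteq_{\sigma(\T)}A$ for all $a\in\Sigma$, which yields
\eqref{t3}. If $(q,aw)$ is followed by $(q',wb')$ on the cycle, then
$\exists a.\sigma(X_{q',b'})\sqsubseteq\exists awb'.A
\sqsubseteq_{\sigma(\T)}\exists aw.A$. This yields \eqref{t2}.
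\end{proof}

For the converse, let $\sigma$ be a unifier of $\Gamma$ modulo $\T$. We write
$\leq$ for subsumption w.r.t.\ the single inclusion
$\top\sqsubseteq\exists u.\sigma(C)$. Let $\J$ be the following interpretation,
whose domain is the set of all $\EL$-concept terms. A term $F$ is an instance of
a concept name iff this name is a top-level conjunct of $F$. For each top-level
conjunct $\exists r.E$ of $F$, there is an \emph{ordinary} $r$-edge from $F$ to
$E$. In addition, there is an \emph{extra} $u$-edge from every term to
$\sigma(C)$. By induction, $F\in F^\J$ for all $F$, and so $\J$ satisfies
$\top\sqsubseteq\exists u.\sigma(C)$. This gives the direction from left to
right in
\[
F\leq E\quad\text{iff}\quad F\in E^\J,
\]
and the other direction follows by induction on $E$.

The unifier may use all the symbols of $\T$, and could thus try to trigger the
conditional inclusions on its own. The next lemma shows that this does not help.

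\begin{lem}\label{lem:guard}
$\sigma(L_i)\leq\sigma(R_i)$ for $i=1,\ldots,k$.
\end{lem}

\begin{proof}
The only $v_i$-successor of $\sigma(C)$ in $\J$ is $\sigma(L_i)$. It is thus
enough to show $\sigma(C)\leq\sigma(D)$. Let $\mathcal N$ be the set of terms
reachable from $\sigma(C)$ along ordinary edges, including $\sigma(C)$ itself.
It is closed under all edges of $\J$. Let $\mathcal S$ be the set of all
$F\in\mathcal N$ with $F\leq\sigma(D)$. If $\mathcal S$ were empty, then the
restriction of $\J$ to $\mathcal N$ would be a model of $\sigma(\T)$ in which
$\sigma(C)$ has an instance and $\sigma(D)$ has none. This contradicts the fact
that $\sigma$ solves $C\sq D$.

Choose $M\in\mathcal S$ of minimal size. Also choose $N\in\mathcal S$ and an
ordinary path from $\sigma(C)$ to $N$ such that the word $w$ labeling this path
is as short as possible. We have
$M\leq\sigma(D)\leq\sigma(C)\leq\exists w.N$. Hence there is a $w$-path in $\J$
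from $M$ to some $N'\leq N$, and $N'\in\mathcal S$. Assume that $w$ is not
empty. If all edges of this path are ordinary, then $N'$ is smaller than $M$.
Otherwise, the part after the last extra edge is an ordinary path from
$\sigma(C)$ to $N'$ that is shorter than $w$. Both cases are impossible. So $w$
is empty, and $\sigma(C)=N\in\mathcal S$.
\end{proof}

\begin{lem}[Soundness]\label{lem:tsound}
If $\Gamma$ has a unifier modulo $\T$, then there is an even cycle.
\end{lem}

\begin{proof}
For a term $F$, let $V(F)$ be the finite set of words over $\Sigma$ that lead
from the root of its tree to a node labeled with $A$. Since $u\notin\Sigma$, we
have $w\in V(F)$ iff $F\in(\exists w.A)^\J$ iff $F\leq\exists w.A$. Hence
$F\leq E$ implies $V(E)\subseteq V(F)$. Let $V_{q,b}:=V(\sigma(X_{q,b}))$.
Applying Lemma~\ref{lem:guard} to \eqref{t1}, we obtain
\[
V_{q,b}\subseteq V(\sigma(Y_b))\subseteq\Sigma b\cup\Sigma^2\,V(\sigma(Y_b)).
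\]
Thus, all words in $V_{q,b}$ have even length and end with $b$.

Let $\J'$ be obtained from $\J$ by enlarging $A^\J$ to
$\{F\mid V(F)\neq\emptyset\}$. We still have $F\in F^{\J'}$ for all $F$, and
$\J'$ satisfies $\exists a.A\sqsubseteq A$ for all $a\in\Sigma$. So $\J'$ is a
model of $\sigma(\T)$. If $F\sqsubseteq_{\sigma(\T)}E$ and $w\in V(E)$, then
$F\in(\exists w.A)^{\J'}$, which means that $w$ is a prefix of a word in $V(F)$.

Applied to \eqref{t3}, this shows that some set $V_{q,b}$ is non-empty. Let $n$
be the maximal length of a word in any of these sets, and call $(q,w)$
\emph{good} if $|w|=n$ and $w\in V_{q,b}$ for some $b$. Let $(q,aw)$ be good. By
\eqref{t2}, there is a transition $(q,a,b',q')$ such that $w$ is a prefix of
some $w'\in V_{q',b'}$. The length of $w$ is the odd number $n-1$, whereas the
length of $w'$ is even and at most $n$. Since $w'$ ends with $b'$, we get
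$w'=wb'$. Hence $(q,aw)$ has the good successor $(q',wb')$. The set of good
configurations is finite and non-empty, so it contains an even cycle.
\end{proof}

Lemmas~\ref{lem:queue}, \ref{lem:tcompl}, and~\ref{lem:tsound} together prove
Theorem~\ref{thm:tbox}.

\section{Unification in distributive lattices with an operator}\label{sec:dlo}

In algebraic terms, the result of \cite{BaMo10} says that unification with free
constants is NP-complete for semilattices with monotone operators. It is also
decidable for bounded distributive lattices without operators \cite{SoSt07}.
Let $\DLO$ be the equational theory over $\wedge$, $\vee$, and a unary symbol
$f$ that consists of the identities for distributive lattices and
\[
f(x\vee y)=f(x)\vee f(y).
\]
Reading $\wedge$, $\vee$, $f$ as $\sqcap$, $\sqcup$, $\exists r$, we identify
the terms of this theory with the $\ELU$-concept terms over one role that do not
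contain $\top$.

\begin{lem}
For all such terms, $C\equiv D$ iff $C=_{\DLO}D$.
\end{lem}

\begin{proof}
The identities hold in all interpretations. For the converse, we show that
$C\sqsubseteq D$ implies that $C$ is below $D$ in the lattice order of $\DLO$.
The identities turn both terms into disjunctions of $\EL$-concept terms, so we
may assume that $C$ is a single $\EL$-concept term. The root of $\I(C)$ is an
instance of some disjunct $D'$ of $D$, i.e., the tree of $D'$ maps into the tree
of $C$. By induction on $D'$, the semilattice identities and the monotonicity of
$f$ show that $C$ is below $D'$.
\end{proof}

Together with case (b) of Theorem~\ref{thm:elu}, this gives our last result.

\begin{cor}
Unification modulo $\DLO$ is undecidable, already with one free constant.
\end{cor}

\section{Conclusion}

We have shown that unification in $\EL$ becomes undecidable if one adds
disjunction, or nominals, or general TBoxes that may contain variables. The last
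two extensions leave subsumption polynomial \cite{BaBL05}, so the difficulty of
unification cannot be predicted from that of standard reasoning. The first one
shows that undecidability in $\ALC$ is already caused by conjunction,
disjunction, and existential restrictions. A complete unification procedure for
ontologies that use any of these features must therefore restrict the problems
or the admissible unifiers.

Our proofs suggest some candidates for such restrictions. In
Section~\ref{sec:nom}, the second nominal is needed to prevent a unifier from
making assertions about the first one, and we do not know whether unification
with a single nominal is decidable. In Section~\ref{sec:tbox}, several
inclusions share the right-hand side $A$. The proof thus does not cover TBoxes
with variables that consist of cyclic concept definitions, which lie between the
acyclic TBoxes of \cite{BaMo10} and the general ones considered here.

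\end{document}
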